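# Incentivizing Exploration with Few Arms

Claude

*Autonomous unpublished manuscript*

A principal faces a discounted Bayesian multi-armed bandit whose arms are pulled by myopic agents, who explore only when paid to do so. Frazier, Kempe, Kleinberg and Kleinberg found the worst-case tradeoff between her reward and her payments, both measured against the optimal reward OPT. Their worst case requires an unbounded supply of arms. We ask how the tradeoff depends on the number $k$ of arms, and we determine it exactly, for every $k$ and every discount factor.

With two arms, every optimal policy can be implemented for at most $\mathrm{OPT}/e$. With $k$ arms, the best bound valid for all discount factors is $\beta_k^*\cdot\mathrm{OPT}$, where $\beta_1^*=0$ and $\beta_k^*=\exp(\beta_{k-1}^*-1)$. The main step is a tight comparison between the optimal values of a $k$-armed bandit under two discount factors. We prove it by reducing an arbitrary adaptive policy, one sample path at a time, to a deterministic scheduling problem. The matching instances use arms that reveal their value gradually, and they can be realized with conditionally i.i.d. rewards.

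Additional Key Words and Phrases: multi-armed bandits; incentivized exploration; Gittins index; discounting

## 1. INTRODUCTION

Many organizations learn about their options only through choices made by other people. A retailer finds out whether a product is good when customers buy it, and a funding agency finds out whether an approach works when researchers pursue it. The person making the choice wants the option that looks best today. If the organization wants something else tried, it has to make up the difference.

Frazier et al. [2014] modeled this situation as a multi-armed bandit (MAB) with independent arms and a discount factor $\gamma\in(0,1)$. In each round a new agent sees the whole history and pulls one arm. The principal can direct the agent to any arm by paying the gap between the highest posterior mean and the posterior mean of that arm. Let $\mathrm{OPT}_\gamma$ be the expected discounted reward she could obtain by pulling the arms herself. Frazier et al. showed that an expected discounted budget of $b\cdot\mathrm{OPT}_\gamma$ always buys a reward of $\rho\cdot\mathrm{OPT}_\gamma$ if $\sqrt b+\sqrt{1-\rho}>\sqrt\gamma$, and that it may fail to do so if the inequality is reversed. In particular, a patient principal who insists on an optimal policy may have to pay out nearly everything she earns.

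Their hard instance, *Diamonds in the Rough*, has one safe arm and an unbounded supply of long shots, each of which reveals its value in a single pull. Often, however, there are only a few options, such as an established product and one challenger. When that instance is cut down to $k$ arms, optimality costs only a fraction $\gamma-\gamma^k$ of $\mathrm{OPT}_\gamma$. As $\gamma\to1$, this lower bound tends to $0$, while the general upper bound tends to $1$. So even for two arms, these results leave open whether a patient principal gets exploration almost for free or at ruinous cost.

We answer this question for every number of arms and every budget. Call $(\rho,b)\in[0,1]^2$ *$k$-achievable* at $\gamma$ if every instance with at most $k$ arms has a policy with reward at least $\rho\cdot\mathrm{OPT}_\gamma$ and payments at most $b\cdot\mathrm{OPT}_\gamma$. For $0<\eta\le\gamma$, define $K_k=K_k(\gamma,\eta)$ by

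$$K_0=0,\qquad K_k=\max_{d\in\{0,1,\dots,\infty\}}\left\{1-\eta^d+\gamma^dK_{k-1}\right\},\tag{1}$$

where $\gamma^\infty=\eta^\infty=0$. For $\lambda\ge0$, let

$$\eta_\lambda=\frac{\gamma}{1+\lambda(1-\gamma)}.$$

**THEOREM 1.1.** *A point $(\rho,b)\in[0,1]^2$ is $k$-achievable at $\gamma$ if and only if*

$$\rho\le\lambda b+\frac1{K_k(\gamma,\eta_\lambda)}\qquad\text{for all }\lambda\ge0.\tag{2}$$

*The characterization is the same if one allows only arms whose rewards are i.i.d. given an unknown parameter.*

The case $\rho=1$ gives the price of optimal exploration. Define

$$\beta_1(\gamma)=0,\qquad\beta_k(\gamma)=\max_{d\in\{0,1,\dots\}}\gamma^d\big((1-\gamma)d+\beta_{k-1}(\gamma)\big).\tag{3}$$

**COROLLARY 1.2.** *In an instance with $k$ arms, every optimal policy requires payments of at most $\beta_k(\gamma)\cdot\mathrm{OPT}_\gamma$. For $b<\beta_k(\gamma)$, the point $(1,b)$ is not $k$-achievable. Moreover, $\sup_\gamma\beta_k(\gamma)=\lim_{\gamma\to1}\beta_k(\gamma)=\beta_k^*$, where*

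$$\beta_1^*=0,\qquad\beta_k^*=\exp(\beta_{k-1}^*-1),$$

*and $1-\beta_k^*\sim2/k$ as $k\to\infty$.*

| $k$ | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\beta_k^*$ | $1/e\approx0.368$ | $0.531$ | $0.626$ | $0.688$ | $0.828$ | $1$ |

Table 1. The worst-case price of optimal exploration, as a fraction of OPT.

The whole region can be described explicitly in three regimes. The third recovers the theorem of Frazier et al. and adds its boundary, which that theorem leaves undecided.

**COROLLARY 1.3.** *Let $(\rho,b)\in[0,1]^2$.*

*(a) For $\gamma\le1/2$, the point is $k$-achievable if and only if*
$$\sqrt b+\sqrt{(1-\gamma^k)(1-\rho)}\ge\sqrt{\gamma-\gamma^k}.$$

*(b) It is $k$-achievable at every $\gamma$ if and only if $\rho\le\lambda b+1/\kappa_k(\lambda)$ for all $\lambda>0$, where*
$$\kappa_1(\lambda)=1,\qquad\kappa_k(\lambda)=1+\lambda\left(\frac{\kappa_{k-1}(\lambda)}{1+\lambda}\right)^{1+1/\lambda}.$$

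*(c) It is $k$-achievable at $\gamma$ for every $k$ if and only if $\sqrt b+\sqrt{1-\rho}\ge\sqrt\gamma$.*

The outer structure of our proof comes from Frazier et al. They replace the budget by a multiplier $\lambda$ on payments, and show that paying at this rate is no worse than having the smaller discount factor $\eta_\lambda$. They then bound the loss from impatience by $(1-\gamma)\mathrm{OPT}_\gamma\le K_\infty\cdot(1-\eta)\mathrm{OPT}_\eta$, where $K_\infty=(1-\eta)/(1-\gamma)$. Our main technical result finds the right constant for each $k$.

**THEOREM 1.4.** *Let $0<\eta\le\gamma<1$. Every instance with at most $k$ arms satisfies*

$$(1-\gamma)\,\mathrm{OPT}_\gamma\le K_k(\gamma,\eta)\cdot(1-\eta)\,\mathrm{OPT}_\eta,$$

*and the constant $K_k(\gamma,\eta)$ cannot be improved.*

Recursion (1) describes a policy that tries the arms one after another, each for a fixed number of rounds. The difficulty is that an optimal policy may switch among the arms indefinitely, in response to what it sees. We handle this by moving the discount weight of each arm toward its earlier pulls, until the weights decay at least as fast as powers of $\eta$. The reweighted rewards can be charged to Gittins indices for the discount factor $\eta$. On each sample path and at each level of the index, what remains is a scheduling problem in which interleaving the arms never helps.

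For the lower bound we introduce *fuse* arms. The posterior mean of a fuse falls as pulls go by without good news, but good news also becomes more likely on each pull. The two effects balance so that the principal remains just willing to continue, while successive agents demand more and more.

### Related Work

The closest work is that of Frazier et al. [2014]. Their comparison of discount factors, proved by censoring a random subset of the arms, does not depend on $k$. We have $K_k<K_\infty$ for every finite $k$ and every $\eta<\gamma$. We are not aware of an earlier version of their comparison or their tradeoff that takes the number of arms into account.

Han et al. [2015] extended the tradeoff to agents with different values for money. They use the same comparison as a black box, and their matching instances are again Diamonds in the Rough. Substituting Theorem 1.4 for Lemma 13 in the arXiv version of their paper improves their Lagrangian guarantee for $k$ arms, though we do not claim tightness in their model.

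Chen et al. [2018] and Wang and Huang [2018] study payments under regret objectives. Kremer et al. [2014] and Mansour et al. [2015] create incentives by withholding the history instead of paying. These results concern other benchmarks or other instruments, and are not comparable to ours.

From bandit theory we use the index theorem of Gittins and Jones [1974], the value formula of Whittle [1980], and the prevailing charges of Weber [1992]. Mandelbaum [1986] and El Karoui and Karatzas [1993] developed this theory for general reward processes. Prevailing charges also appear, as *deferred values*, in the tutorial of Kleinberg [2017] on exploration with transfers. The interchange argument in Section 5 is a classical tool of discounted scheduling [Gittins et al. 2011]. To realize fuses with i.i.d. rewards, we use the secret sharing scheme of Shamir [1979].

## 2. DEFINITIONS AND PRELIMINARIES

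We work in the model of Frazier et al. [2014]. An instance consists of finitely many independent arms. Each arm is a Markov chain with a known initial state, and it makes one publicly observed transition whenever it is pulled. We regard the trajectories of all arms as drawn in advance.

Let $\mathcal F_i(n)$ be the information revealed by the first $n$ pulls of arm $i$, and let $\mu_i(n)$ be the expected reward of its next pull given $\mathcal F_i(n)$. The model assumes that $(\mu_i(n))_{n\ge0}$ is a non-negative martingale with $\mu_i(0)<\infty$. The main example is the *i.i.d. model*, in which each arm has a hidden parameter drawn from a known prior, and its rewards are non-negative and i.i.d. given that parameter.

A policy $\mathcal A$ chooses an arm $i_t$ in each round $t=0,1,\dots$, using the history and an independent random seed. If $n_i(t)$ counts the pulls of arm $i$ before round $t$, we write

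$$r_t=\mu_{i_t}(n_{i_t}(t)),\qquad m_t=\max_i\mu_i(n_i(t)),\qquad c_t=m_t-r_t.$$

Agents break ties in the principal's favor, so $c_t$ is the payment needed in round $t$. The reward and the payments of $\mathcal A$ are

$$R^{(\gamma)}(\mathcal A)=\mathbb E\sum_{t\ge0}\gamma^tr_t,\qquad C^{(\gamma)}(\mathcal A)=\mathbb E\sum_{t\ge0}\gamma^tc_t.$$

We set $\mathrm{OPT}_\gamma=\sup_{\mathcal A}R^{(\gamma)}(\mathcal A)$ and $L_\lambda(\mathcal A)=R^{(\gamma)}(\mathcal A)-\lambda C^{(\gamma)}(\mathcal A)$.

Under any policy, each $\mu_i(n_i(t))$ is a martingale in $t$. Hence $m_t$ is a submartingale and $\mathbb E[m_t]\le\sum_i\mu_i(0)$, so all of these sums are finite.

With $q=\eta_\lambda/\gamma$, the definition of $\eta_\lambda$ gives

$$1-q=\lambda(1-\gamma)q,\qquad1-\eta_\lambda=(1+\lambda)(1-\gamma)q.\tag{4}$$

From (1) we have $K_1=1$ and $K_{k-1}\le K_k$. Unrolling the recursion shows that $K_k$ is the maximum, over $d_1,\dots,d_k\in\{0,1,\dots,\infty\}$, of

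$$\Phi(d_1,\dots,d_k)=\sum_{j=1}^k\gamma^{d_1+\dots+d_{j-1}}\big(1-\eta^{d_j}\big).\tag{5}$$

Finally, we recall the facts we need about Gittins indices. For a discount factor $\eta$, the index of arm $i$ after $n$ pulls is

$$G_i(n)=\operatorname*{ess\,sup}_{\tau>n}\frac{\mathbb E\big[\sum_{n\le s<\tau}\eta^s\mu_i(s)\mid\mathcal F_i(n)\big]}{\mathbb E\big[\sum_{n\le s<\tau}\eta^s\mid\mathcal F_i(n)\big]},$$

where $\tau$ ranges over possibly infinite stopping times of $\mathcal F_i$. The *prevailing charge* is $Y_i(n)=\min_{s\le n}G_i(s)$. For $y\ge0$, let $D_i(y)\in\{0,1,\dots,\infty\}$ be the number of $n$ with $Y_i(n)>y$.

**FACT 2.1** [Whittle 1980; Weber 1992; El Karoui and Karatzas 1993].

*(a) For every stopping time $\tau$ of $\mathcal F_i$,*
$$\mathbb E\sum_{n<\tau}\eta^n\mu_i(n)\le\mathbb E\sum_{n<\tau}\eta^nY_i(n).$$

*(b) Always pulling an arm of highest index is optimal at $\eta$, and*
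$$(1-\eta)\,\mathrm{OPT}_\eta=\int_0^\infty\mathbb E\Big[1-\eta^{\sum_iD_i(y)}\Big]\,dy.$$

Part (a) follows by applying the definition of the index to each stretch between successive record lows of $G_i$. Part (b) says that $\mathrm{OPT}_\eta$ is the expected discounted sum of the prevailing charges of all arms, taken in decreasing order.

## 3. MAIN RESULT AND PROOF

We derive Theorem 1.1 from Theorem 1.4 and three lemmas, which are proved in the sections that follow.

**Theorem 1.1** *A point $(\rho,b)\in[0,1]^2$ is $k$-achievable at $\gamma$ if and only if $\rho\le\lambda b+1/K_k(\gamma,\eta_\lambda)$ for all $\lambda\ge0$. The same holds in the i.i.d. model.*

PROOF. Necessity rests on the instances constructed in Section 7.

**LEMMA 3.1.** *For every $\lambda\ge0$ and $\epsilon>0$, there is a $k$-armed instance in the i.i.d. model such that $(1-\gamma)\mathrm{OPT}_\gamma\ge K_k(\gamma,\eta_\lambda)-\epsilon$, while $(1-\gamma)L_\lambda(\mathcal A)\le1+\epsilon$ for every policy $\mathcal A$.*

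If $(\rho,b)$ is $k$-achievable, even just in the i.i.d. model, then some policy for this instance has $L_\lambda\ge(\rho-\lambda b)\mathrm{OPT}_\gamma$. For $\epsilon<1$, this forces $\rho-\lambda b\le(1+\epsilon)/(K_k-\epsilon)$. Letting $\epsilon\to0$ gives (2).

For sufficiency, fix an instance with at most $k$ arms. Given a policy $\mathcal A$ and $\lambda\ge0$, put $q=\eta_\lambda/\gamma$ and draw an independent time $N\ge0$ with $\Pr[N>t]=q^{t+1}$. The *sunset policy* $\mathrm{Sun}_\lambda(\mathcal A)$ pays the agents to follow $\mathcal A$ in rounds $t<N$. From round $N$ on it pays nothing, and the agents act myopically. We analyze it in Section 4.

**LEMMA 3.2.** *For every policy $\mathcal A$ and every $\lambda\ge0$, with $\eta=\eta_\lambda$,*

$$C^{(\gamma)}(\mathrm{Sun}_\lambda(\mathcal A))=\frac\eta\gamma\,C^{(\eta)}(\mathcal A),\qquad L_\lambda(\mathrm{Sun}_\lambda(\mathcal A))\ge\frac{1-\eta}{1-\gamma}\,R^{(\eta)}(\mathcal A).$$

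Take $\mathcal A$ to be optimal at $\eta_\lambda$. Lemma 3.2, Theorem 1.4 and condition (2) give, in turn,

$$L_\lambda(\mathrm{Sun}_\lambda(\mathcal A))\ge\frac{1-\eta_\lambda}{1-\gamma}\,\mathrm{OPT}_{\eta_\lambda}\ge\frac{\mathrm{OPT}_\gamma}{K_k(\gamma,\eta_\lambda)}\ge(\rho-\lambda b)\,\mathrm{OPT}_\gamma.$$

It remains to pass from one policy for each multiplier to a single policy that meets the budget. This is done in Section 6.

**LEMMA 3.3.** *Fix an instance and numbers $x,z\ge0$. If for every $\lambda\ge0$ some policy has $L_\lambda\ge x-\lambda z$, then some policy has $R^{(\gamma)}\ge x$ and $C^{(\gamma)}\le z$.*

Applying the lemma with $x=\rho\cdot\mathrm{OPT}_\gamma$ and $z=b\cdot\mathrm{OPT}_\gamma$ completes the proof. □

## 4. LETTING THE SUBSIDY EXPIRE: PROOF OF LEMMA 3.2

The idea is to let the surplus of myopic rounds cancel the payments of the other rounds. It is due to Frazier et al., whose time-expanded policies achieve the same Lagrangian bound by scattering myopic rounds through time. Placing all of those rounds at the end shortens the argument and gives an exact formula for the payments.

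**Proof of Lemma 3.2.** Let $\bar r_t$ and $\bar m_t$ be the expectations of $r_t$ and $m_t$ under $\mathcal A$. The time $N$ is independent of the run of $\mathcal A$, and $\gamma^t\Pr[N>t]=q\eta^t$. So the rounds before $N$ contribute reward $q\sum_t\eta^t\bar r_t$ and payments $q\sum_t\eta^t(\bar m_t-\bar r_t)$. There are no later payments, which proves the first claim.

Given $N=t$, each round $u\ge t$ has expected reward $\mathbb E[m_u\mid N=t]\ge\bar m_t$, by the submartingale property. By (4), the rounds from $N$ on therefore contribute at least

$$\sum_tq^t(1-q)\frac{\gamma^t}{1-\gamma}\,\bar m_t=\lambda q\sum_t\eta^t\bar m_t.$$

When we subtract $\lambda$ times the payments from the total reward, the terms $\bar m_t$ cancel. This leaves $L_\lambda\ge(1+\lambda)q\sum_t\eta^t\bar r_t$, and $(1+\lambda)q=(1-\eta)/(1-\gamma)$ by (4). □

## 5. TWO DISCOUNT FACTORS AND $k$ ARMS: PROOF OF THEOREM 1.4

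Fix $0<\eta\le\gamma<1$, an instance with at most $k$ arms, and an arbitrary policy $\mathcal A$. We will show that

$$(1-\gamma)R^{(\gamma)}(\mathcal A)\le K_k\cdot(1-\eta)\mathrm{OPT}_\eta.\tag{6}$$

Tightness is shown in Remark 7.1. All indices and charges in this section refer to the discount factor $\eta$.

Number the pulls of each arm from $0$. Let $a_i(n)=\gamma^t$ if pull number $n$ of arm $i$ occurs in round $t$, and let $a_i(n)=0$ if it never occurs. Define

$$W_i(n)=(1-\gamma)\sum_{s<n}a_i(s),\qquad U_i(n)=W_i(n)+a_i(n).$$

Thus $W_i(n)$ is the normalized weight of the first $n$ pulls, and $U_i(n)$ is the total weight the arm would receive if it were never interrupted after pull number $n$. Since $a_i(n+1)\le\gamma a_i(n)$,

$$U_i(n+1)-U_i(n)=a_i(n+1)-\gamma a_i(n)\le0.$$

We define new cumulative weights $B_i$ that close a fraction $1-\eta$ of the gap to $U_i$ on each pull:

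$$B_i(0)=0,\qquad h_i(n)=\big(U_i(n)-B_i(n)\big)^+,\qquad B_i(n+1)=B_i(n)+(1-\eta)h_i(n).\tag{7}$$

Write $B_i(\infty)=\lim_nB_i(n)$. The new weights have two properties:

$$h_i(n+1)\le\eta\,h_i(n),\qquad B_i(n)\ge W_i(n).\tag{8}$$

The first holds because

$$U_i(n+1)-B_i(n+1)\le U_i(n)-B_i(n)-(1-\eta)h_i(n)\le\eta\,h_i(n).$$

The second follows by induction on $n$, since

$$B_i(n+1)\ge\eta B_i(n)+(1-\eta)U_i(n)\ge W_i(n)+(1-\eta)a_i(n)\ge W_i(n+1).$$

**LEMMA 5.1.** $\displaystyle(1-\gamma)R^{(\gamma)}(\mathcal A)\le\int_0^\infty\mathbb E\Big[\sum_iB_i(D_i(y))\Big]\,dy.$

PROOF. We have $R^{(\gamma)}(\mathcal A)=\sum_i\mathbb E\sum_na_i(n)\mu_i(n)$. Fix an arm $i$, and condition on the policy's seed and on the entire trajectories of all other arms. By independence, this does not change the law of arm $i$. The time of pull number $n$ is now determined by the first $n$ pulls of the arm, so $a_i(n)$ and $h_i(n)$ are $\mathcal F_i(n)$-measurable. Both lie in $[0,1]$. We drop the subscript $i$.

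For any finite $T$, the martingale property and the second part of (8) give

$$(1-\gamma)\sum_{n<T}\mathbb E[a(n)\mu(n)]=\mathbb E[W(T)\mu(T)]\le\mathbb E[B(T)\mu(T)]=(1-\eta)\sum_{n<T}\mathbb E[h(n)\mu(n)].$$

By the first part of (8), the sequence $\eta^{-n}h(n)$ is non-increasing. Hence

$$h(n)=\eta^n\int_0^1\mathbf 1[n<\tau_u]\,du,\qquad\text{where }\tau_u=\inf\{n:\eta^{-n}h(n)\le u\}.$$

Each $\tau_u$ is a stopping time. Applying Fact 2.1(a) to $\tau_u$ and integrating over $u$ gives $\mathbb E\sum_nh(n)\mu(n)\le\mathbb E\sum_nh(n)Y(n)$.

Finally, $Y$ is non-increasing, so $Y(n)=\int_0^\infty\mathbf 1[n<D(y)]\,dy$. Therefore

$$(1-\eta)\sum_nh(n)Y(n)=\int_0^\infty B(D(y))\,dy.$$

Combine these three steps, let $T\to\infty$, remove the conditioning, and sum over the arms. □

The rest of the argument is deterministic. The next lemma disposes of interleaving.

**LEMMA 5.2.** *Fix any sequence of pulls of at most $k$ arms, and any finite integers $D_i\ge0$. There are integers $d_1,\dots,d_k\ge0$ such that $\sum_jd_j\le\sum_iD_i$ and*

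$$\sum_iB_i(D_i)\le\Phi(d_1,\dots,d_k).$$

PROOF. By (8), once $h_i$ reaches zero it stays there. We may therefore decrease $D_i$, without changing $B_i(D_i)$, until $h_i(n)>0$ for all $n<D_i$. By (8) again, $h_i(n)\le a_i(n)$, so the first $D_i$ pulls of arm $i$ all take place.

For $n<D_i$, recursion (7) now reads $B_i(n+1)=\eta B_i(n)+(1-\eta)U_i(n)$. Hence

$$B_i(D_i)=(1-\eta)\sum_{n<D_i}\eta^{D_i-1-n}\,U_i(n).$$

Substitute the definition of $U_i$. With $\ell=D_i-1-n$, the coefficient of $a_i(n)$ is $(1-\eta)\eta^\ell+(1-\gamma)(1-\eta^\ell)$. That is,

$$B_i(D_i)=\sum_{n<D_i}a_i(n)v_i(n),\qquad v_i(n)=1-\gamma+(\gamma-\eta)\eta^{D_i-1-n}.\tag{9}$$

Think of arm $i$ as a chain of $D_i$ unit jobs with values $v_i(0),\dots,v_i(D_i-1)$, which must be performed in that order. A job performed in round $t$ earns $\gamma^t$ times its value. By (9), $\sum_iB_i(D_i)$ is the value of a feasible schedule. The crucial feature of (9) is that the job values are positive and *non-decreasing along each chain*.

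Since the values are positive, an optimal schedule has no idle rounds. Call a maximal stretch of jobs from one chain a *run*, and choose an optimal schedule with the fewest runs. We claim that no chain has two runs.

For a block $P$ of consecutive jobs, let $I(P)$ be the average of their values under the weights $1,\gamma,\gamma^2,\dots$. If blocks $P,Q$ are adjacent and $P$ starts in round $t$, then replacing $PQ$ by $QP$ changes the value of the schedule by

$$\frac{\gamma^t\,(1-\gamma^{|P|})(1-\gamma^{|Q|})}{1-\gamma}\,\big(I(Q)-I(P)\big).$$

Suppose that $P$ and $P'$ are successive runs of one chain, separated by a block $Q$ of jobs from other chains. Monotonicity along the chain gives $I(P)\le I(P')$. If $I(Q)\ge I(P)$, replace $PQP'$ by $QPP'$. Otherwise $I(Q)<I(P')$, and we replace it by $PP'Q$. In both cases the schedule stays feasible, its value does not fall, and it has fewer runs. This contradiction proves the claim.

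So an optimal schedule performs whole chains one after another. A chain of length $d$ that starts in round $t$ earns

$$\gamma^t\sum_{n<d}\gamma^n\big(1-\gamma+(\gamma-\eta)\eta^{d-1-n}\big)=\gamma^t\big((1-\gamma^d)+(\gamma^d-\eta^d)\big)=\gamma^t(1-\eta^d).$$

The optimal value is thus $\Phi(d_1,\dots,d_k)$, where the $d_j$ are the chain lengths in the order performed, padded with zeros. □

**LEMMA 5.3.** *For all $d_1,\dots,d_k$, we have $\Phi(d_1,\dots,d_k)\le K_k\big(1-\eta^{d_1+\dots+d_k}\big)$.*

PROOF. We use induction on $k$, the case $k=0$ being trivial. With $d_1,\dots,d_{k-1}$ fixed, both sides are affine functions of $\eta^{d_k}\in[0,1]$, so it suffices to check the endpoints. For $d_k=\infty$ the claim is $\Phi\le K_k$, which holds because $K_k$ is the maximum of (5). For $d_k=0$ it follows from the inductive hypothesis and $K_{k-1}\le K_k$. □

**Proof of Theorem 1.4.** Lemmas 5.2 and 5.3 show that, on every sample path,

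$$\sum_iB_i(D_i)\le K_k\big(1-\eta^{\sum_iD_i}\big)$$

for all finite $D_i$. By taking limits, this also holds when some $D_i$ are infinite. Set $D_i=D_i(y)$, take expectations, and integrate over $y$. By Lemma 5.1, the left side becomes at least $(1-\gamma)R^{(\gamma)}(\mathcal A)$. By Fact 2.1(b), the right side becomes $K_k(1-\eta)\mathrm{OPT}_\eta$. This proves (6). □

*Remark 5.4.* The number of arms enters only through Lemma 5.2, where an arm that is never pulled contributes an empty chain. So (6) holds in an instance of any size, provided that $\mathcal A$ tries at most $k$ distinct arms on each sample path. Those arms may be chosen adaptively.

## 6. MEETING THE BUDGET: PROOF OF LEMMA 3.3

We use convex separation. To include the boundary of the achievable region, we first need a compactness argument.

**Proof of Lemma 3.3.** Let $S$ be the set of pairs $(R^{(\gamma)}(\mathcal A),C^{(\gamma)}(\mathcal A))$ over all policies. We show that $S$ is convex and compact.

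For a finite sequence $s$ of arms, let $\mathcal F(s)$ be the information revealed by pulling them in order. Given a policy, let $\phi_s$ be the probability that it begins with $s$, conditional on the trajectories of all arms. Then $\phi_\emptyset=1$, each $\phi_{si}$ is non-negative and $\mathcal F(s)$-measurable, and $\sum_i\phi_{si}=\phi_s$. Conversely, any family with these properties comes from the policy that follows $s$ by arm $i$ with probability $\phi_{si}/\phi_s$.

These families form a closed convex subset of a product of unit balls of $L^\infty$, each with its weak\* topology. By the theorems of Banach–Alaoglu and Tychonoff, this subset is compact. Both $\mathbb E[r_t]$ and $\mathbb E[m_t]$ are finite sums of terms $\mathbb E[\phi_s\xi]$, where $\xi$ is integrable and does not depend on the policy. They are therefore linear and continuous in the family. They are also bounded by $\sum_i\mu_i(0)$, so their discounted sums converge uniformly. Hence $S$ is a continuous affine image of a compact convex set.

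Suppose that $S$ misses the closed quadrant $\{(R,C):R\ge x,\ C\le z\}$. Strict separation gives $\alpha,\alpha'\ge0$ such that

$$\alpha R-\alpha'C<\alpha x-\alpha'z\qquad\text{for all }(R,C)\in S.$$

The myopic policy has $C=0\le z$, so $\alpha>0$. Then $\lambda=\alpha'/\alpha$ contradicts the hypothesis. □

## 7. A MATCHING LOWER BOUND: SLOW FUSES

In this section we prove Lemma 3.1. We first build the instance from Markov chains, and then transfer it to the i.i.d. model. Fix $\lambda\ge0$, let $\eta=\eta_\lambda$, and let $M>1$ be large.

A *fuse of length $d$* has states $0,1,\dots,d$ and one *good* state. It starts in state $0$. The good state pays $M$, and state $n$ pays

$$f(n)=1-\eta^{d-n}.$$

The good state and state $d$ are absorbing. From a state $n<d$, the fuse becomes good with probability

$$\pi_n=\frac{f(n)-f(n+1)}{M-f(n+1)},$$

and otherwise moves to state $n+1$. This choice makes the rewards a martingale. Since $f(d)=0$, the probability of ever becoming good is $f(0)/M\le1/M$.

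Choose finite $d_1,\dots,d_{k-1}$ with $\Phi(d_1,\dots,d_{k-1},\infty)=K_k$. This is possible because, for $k\ge2$, the choice $d=0$ in (1) is at least as good as $d=\infty$. Our instance consists of fuses of these $k-1$ lengths and a safe arm that always pays $1$.

**The optimal reward.** Consider the policy that pulls the fuses in order. It stays forever with a fuse that becomes good, and leaves one that reaches its last state. If all fuses fail, it pulls the safe arm forever.

This policy reaches the $j$-th arm, in round $d_1+\dots+d_{j-1}$, with probability at least $(1-1/M)^k$. A failed fuse pays nothing, so the policy collects as much from a fuse as it would by pulling that fuse forever. For fuse $j$ this amounts to $(1-\eta^{d_j})/(1-\gamma)$ in expectation, discounted to the round in which the fuse is reached. Therefore

$$(1-\gamma)\,\mathrm{OPT}_\gamma\ge(1-1/M)^kK_k.\tag{10}$$

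**The Lagrangian.** In this instance, $m_t=M$ if some fuse is good, and $m_t=1$ otherwise. We claim that, whichever arm is pulled,

$$(1-\gamma)(r_t-\lambda c_t)+\gamma\,\mathbb E[m_{t+1}\mid\text{history},\,i_t]\le m_t.\tag{11}$$

If $m_t=M$, or if the arm pulled is the safe arm or a failed fuse, then $m_{t+1}=m_t$ and the claim is clear.

Otherwise $m_t=1$, and a fuse is pulled in some state $n<d$. Put $x=\eta^{d-n}$, so that $r_t=1-x$ and $c_t=x$. Using $f(n+1)\le1$ and then (4), we get

$$\gamma\,\pi_n(M-1)\le\gamma\big(f(n)-f(n+1)\big)=\frac{\gamma(1-\eta)}{\eta}\,x=(1+\lambda)(1-\gamma)x.$$

The left side of (11) equals $(1-\gamma)\big(1-(1+\lambda)x\big)+\gamma+\gamma\pi_n(M-1)$, which is thus at most $1$.

Multiplying (11) by $\gamma^t$, taking expectations and summing over $t$ gives

$$(1-\gamma)L_\lambda(\mathcal A)\le m_0=1\qquad\text{for every policy }\mathcal A.\tag{12}$$

*Remark 7.1.* By Lemma 3.2 and (12), this instance has $(1-\eta)\mathrm{OPT}_\eta\le1$. Every $\eta\in(0,\gamma]$ equals $\eta_\lambda$ for some $\lambda\ge0$. Letting $M\to\infty$ in (10) therefore shows that Theorem 1.4 is tight.

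**Fuses with i.i.d. rewards.** A fuse releases information on a prescribed schedule. To reproduce that schedule with i.i.d. observations, we share the $j$-th piece of news so that any $j$ distinct observations reveal it and fewer reveal nothing.

Fix $M$ so that the right side of (10) is at least $K_k-\epsilon/2$, and let $p$ be a large prime. Replace each fuse of length $d$ by an arm with the following hidden parameter $(J,g_1,\dots,g_d)$.

- The variable $J\in\{1,\dots,d,\infty\}$ is distributed as the number of pulls after which the fuse becomes good.
- Given $J$, the $g_j$ are independent polynomials over $\mathbb F_p$. Each $g_j$ is uniform among the polynomials of degree less than $j$ with $g_j(0)=\mathbf 1[J=j]$.

On each pull, the arm independently draws a uniform $X\in\mathbb F_p\setminus\{0\}$ and a bit $Z$. The bit is $1$ with probability $M/p$ if $J<\infty$, and is always $0$ if $J=\infty$. The reward is

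$$pZ+\psi\big(X,g_1(X),\dots,g_d(X)\big),$$

where $\psi$ is a fixed injection into $[0,1/p]$. We call the argument of $\psi$ the *label*. Observing the reward is the same as observing $Z$ and the label. Given the parameter, the rewards are i.i.d., with mean within $1/p$ of $M\cdot\mathbf 1[J<\infty]$.

Fix a horizon $T$ and let $p\to\infty$. With probability $1-o(1)$, the first $T$ pulls of each new arm have $Z=0$ and distinct values of $X$.

Consider $n\le T$ such pulls of one arm. For $j\le n$, the labels determine $g_j$, and hence whether $J=j$. For $j>n$, the observed values of $g_j$ are uniform and independent, whatever $J$ is. So the labels reveal exactly the same information about $J$ as the first $n$ transitions of the fuse. The bits $Z=0$ multiply the likelihood of $J<\infty$ by $(1-M/p)^n=1-o(1)$. The posterior mean of the new arm is therefore within $o(1)$ of the reward in the corresponding fuse state, uniformly over these histories.

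It follows that policies transfer in both directions for $T$ rounds. A policy for the fuses can be run on the new arms by decoding the labels. A policy for the new arms can be run on the fuses by simulating its observations: set $Z=0$, sample the points $X$ without replacement, and draw each label from its conditional law given the earlier labels and the fuse's states so far.

In either direction, the two runs can be coupled to agree for $T$ rounds with probability $1-o(1)$. All posterior means are at most $M+1$. Hence the normalized rewards $(1-\gamma)R^{(\gamma)}$ of the two runs differ by at most $(M+1)\gamma^T+o(1)$, uniformly over policies, and so do the normalized payments. Taking $T$ large and then $p$ large, we obtain Lemma 3.1 from (10) and (12). □

## 8. EVALUATING THE RECURSION: PROOFS OF COROLLARIES 1.2 AND 1.3

**Proof of Corollary 1.2.** Bernoulli's inequality gives $\eta_\lambda^d\ge\gamma^d\big(1-\lambda(1-\gamma)d\big)$. For fixed $d$, the two sides differ by $O(\lambda^2)$ as $\lambda\to0$. Substituting into (1) and using induction on $k$, we get

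$$1+\lambda\beta_k(\gamma)-O(\lambda^2)\le K_k(\gamma,\eta_\lambda)\le1+\lambda\beta_k(\gamma),\tag{13}$$

where the lower bound uses the maximizer in (3). If $(1,b)$ is $k$-achievable, then $b\ge(1-1/K_k)/\lambda$ for all $\lambda>0$, by Theorem 1.1. Letting $\lambda\to0$ gives $b\ge\beta_k(\gamma)$.

Now let $\mathcal A$ be any optimal policy at $\gamma$. Take $\gamma'\in(\gamma,1)$, and choose $\lambda>0$ with $\gamma=\gamma'/(1+\lambda(1-\gamma'))$. Apply Lemma 3.2, Theorem 1.4 and (13) with $(\gamma',\gamma)$ in place of $(\gamma,\eta)$. Since the sunset policy earns at most $\mathrm{OPT}_{\gamma'}$,

$$\lambda\frac{\gamma}{\gamma'}\,C^{(\gamma)}(\mathcal A)+\frac{1-\gamma}{1-\gamma'}\,\mathrm{OPT}_\gamma\le\mathrm{OPT}_{\gamma'}\le\big(1+\lambda\beta_k(\gamma')\big)\frac{1-\gamma}{1-\gamma'}\,\mathrm{OPT}_\gamma.$$

Cancel the common term, divide by $\lambda$, and let $\gamma'\downarrow\gamma$. The function $\beta_k$ is continuous, because the terms in (3) tend to zero locally uniformly in $\gamma$ as $d\to\infty$. We obtain $C^{(\gamma)}(\mathcal A)\le\beta_k(\gamma)\mathrm{OPT}_\gamma$.

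Since $\gamma^d\le e^{-(1-\gamma)d}$, induction on $k$ gives

$$\beta_k(\gamma)\le\max_{u\ge0}e^{-u}(u+\beta_{k-1}^*)=\beta_k^*,$$

with the maximum at $u=1-\beta_{k-1}^*$. Choosing $d=\lfloor u/(1-\gamma)\rfloor$ shows, again by induction, that $\beta_k(\gamma)\to\beta_k^*$ as $\gamma\to1$.

Finally, $u_k=1-\beta_k^*$ satisfies $u_k=1-e^{-u_{k-1}}$ and decreases to $0$. Hence $1/u_k-1/u_{k-1}\to1/2$, and $u_k\sim2/k$. □

**Proof of Corollary 1.3.** For $g\ge0$ and $s>0$, elementary calculus gives

$$\sup_{\lambda\ge0}\left\{\frac{g\lambda}{1+s\lambda}-\lambda b\right\}=\frac{\big((\sqrt g-\sqrt b)^+\big)^2}{s}.\tag{14}$$

Write $\eta=\eta_\lambda$, and recall that $K_\infty=(1-\eta)/(1-\gamma)$. Comparing geometric sums gives $1-\eta^d\le K_\infty(1-\gamma^d)$. By induction, $K_k\le K_\infty$, with strict inequality when $\eta<\gamma$. Choosing $d=1$ in (1) at every step after the first gives

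$$K_k\ge K_\infty-\gamma^{k-1}(K_\infty-1)=\frac{1+\lambda(1-\gamma^k)}{1+\lambda(1-\gamma)}.\tag{15}$$

(a) We show that $d=1$ attains the maximum in (1) when $\gamma\le1/2$ and $k\ge2$. It is at least as good as $d=0$, because $K_{k-1}\le K_\infty$. For $d\ge1$, passing from $d$ to $d+1$ lowers the objective by $\gamma^d(1-\gamma)K_{k-1}-\eta^d(1-\eta)$. This is non-negative, since $K_{k-1}\ge1$, $\gamma\ge\eta$ and $\gamma(1-\gamma)\ge\eta(1-\eta)$. Thus (15) is an equality, and

$$1-\frac1{K_k}=\frac{(\gamma-\gamma^k)\lambda}{1+(1-\gamma^k)\lambda}.$$

Now combine (2) with (14).

(b) We have $\eta\ge\gamma e^{-\lambda(1-\gamma)}\ge\gamma^{1+\lambda}$. Writing $x=\gamma^d$, induction on $k$ gives

$$K_k\le\max_{0\le x\le1}\left\{1-x^{1+\lambda}+x\,\kappa_{k-1}\right\}=\kappa_k\le1+\lambda,$$

with the maximum at $x=(\kappa_{k-1}/(1+\lambda))^{1/\lambda}$. As $\gamma\to1$, we have $\ln\eta/\ln\gamma\to1+\lambda$, and the powers of $\gamma$ become dense in $[0,1]$. Hence $K_k\to\kappa_k$, so $\sup_\gamma K_k(\gamma,\eta_\lambda)=\kappa_k(\lambda)$. The claim follows from (2), whose case $\lambda=0$ holds trivially.

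(c) By (15), $K_k$ increases to $K_\infty$ as $k\to\infty$. Since $1-1/K_\infty=\gamma\lambda/(1+\lambda)$, the claim follows from (2) and (14) with $g=\gamma$ and $s=1$. □

## 9. CONCLUSIONS

We determined how the cost of incentivizing exploration depends on the number of arms. Two arms already force a patient principal to pay a $1/e$ fraction of the optimal reward in the worst case, and the price approaches the whole reward at rate $2/k$. Arms that reveal their value in one pull are extremal when there are arbitrarily many arms, or when $\gamma\le1/2$. With few arms and a patient principal, the worst case comes from gradual revelation.

Our i.i.d. instances use rewards with very large support. It would be interesting to know the worst case for Bernoulli or Gaussian rewards, where our upper bounds apply but may not be tight.

The proof of Theorem 1.4 relies on the index theorem, and hence on geometric discounting. We do not know the $k$-armed tradeoff for a fixed finite horizon, or even whether the price of optimality for two arms is still $1/e$ in that setting.
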